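# STOCHASTIC APPROXIMATION WHEN OLD OBSERVATIONS ARE DISCARDED

Claude

*Autonomous unpublished manuscript*

Suppose a root is sought by the $\phi$-process of Hanson and Russo with projection slope $R$, and suppose old observations are permanently discarded, as they proposed. We determine how far their slope bound $2R$ can be raised if the process is to converge for every discarding schedule which retains enough observations. For the median it cannot be raised at all. For the mean, with sub-Gaussian errors and a regression function lying between lines of slopes $a>0$ and $b$ through the root, it can be raised to an explicit constant $b^*(a)$ and no further. For $2R<b<b^*(a)$ we also find the exact order of the threshold for the number of observations retained at stage $n$. It is $\log n$ if $b<3.974\ldots R$, it is $(\log n)^2$ at that slope, and above it is a power of $n$ times a power of $\log\log n$. These orders are attained by a straight line with normal errors.

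*AMS subject classification.* 62L20.
*Key words and phrases.* Stochastic approximation, location parameter, lag sums.

## 1. Introduction.

Suppose a response with distribution $F_x$ can be observed at any level $x$. Let $\phi$ be a functional, defined on the $F_x$ and on empirical distributions, such that

(1.1) $\phi(X)\ge\phi(Y)+C$ whenever $X$ is stochastically at least $Y+C$.

We seek the level at which $\theta(x)=\phi(F_x)$ has a given value. After translations, both the level and the value are $0$. We write $\phi(\{\cdots\})$ for $\phi$ of the empirical distribution of a list. The procedure is as follows.

(1.2) A *schedule* is a nondecreasing sequence of integers with $0\le k_n<n$ and $k_n\to\infty$. It may depend on the data observed so far. At stage $n$ only the last $m_n=n-k_n$ observations are retained.

(1.3) Fix $R>0$ and initial levels $x_1,\dots,x_{n_0}$. Observe $y_k$ at $x_k$, and for $n\ge n_0$ put
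$$x_{n+1}=-R^{-1}\phi(\{y_k-Rx_k:\ k_n<k\le n\}).$$

With $k_n\equiv0$, (1.3) is the $\phi$-process of Hanson and Russo (1986). Each of their three convergence theorems requires certain slopes to be at most $2R-\delta$. In their Section 5 they question the need for their slope conditions. They also propose (1.2) as a way of speeding the initial approach to the root, but give no theorem for it. We ask what slope bound is needed when this proposal is adopted.

Put $z_k=x_k-y_k/R$. When $\phi$ is the mean, (1.3) becomes
$$x_{n+1}=m_n^{-1}\sum_{k_n<k\le n}z_k. \tag{1.4}$$
If nothing is discarded, this is the process of Robbins and Monro (1951). By Blum (1954) it then converges a.s. whenever the variances are bounded, $\theta(0)=0$, and
$$0<a\le\theta(x)/x\le b<\infty\qquad(x\ne0), \tag{1.5}$$
however large $b$ is. Discarding changes this. Define $b^*(a)=\infty$ for $a\ge R$, and
$$b^*(a)=R\Big\{1+\min_{0<r<1}\frac{-\log(1-r^{1-a/R})}{\log(1+r)}\Big\}\qquad(0<a<R). \tag{1.6}$$
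Then $b^*(a)>2R$, and $b^*(a)\to2R$ as $a\to0$. Put $b_c=b^*(R/2)=3.974\ldots R$. For $b>2R$ let
$$\lambda=\frac bR-1,\qquad g(r)=1-(1+r)^{-\lambda},\qquad \beta=\min_{0<r<1}\frac{\log g(r)}{\log r}, \tag{1.7}$$
$$L_n=\begin{cases}\log n&\text{if } b<b_c\quad(\beta>\tfrac12),\\ (\log n)^2&\text{if } b=b_c\quad(\beta=\tfrac12),\\ (n^{1-2\beta}\log\log n)^{1/(2-2\beta)}&\text{if } b>b_c\quad(\beta<\tfrac12).\end{cases} \tag{1.8}$$

The function $g$ arises as follows. Suppose $\theta(x)=bx$ and the $m$ retained $z_k$ have sum $D$. If nothing is discarded, the next $rm$ of the $z_k$ have sum about $-g(r)D$, apart from noise. Discarding the first $m$ at that point multiplies the average by $-g(r)/r$. This exceeds one in absolute value for small $r$ as soon as $b>2R$. Our lower bounds repeat this step, and our upper bound shows that no schedule does essentially more harm.

In Section 2 we show that $2R$ is the right bound for general functionals. In Section 3 we prove that (1.4) converges under (1.5), with sub-Gaussian errors, if $2R<b<b^*(a)$ and $m_n/L_n\to\infty$. In Section 4 we show that neither $b^*(a)$ nor $L_n$ can be improved. Section 5 contains some remarks.

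We know of no earlier convergence or divergence theorem for (1.2)–(1.3). Without feedback, the order $\log n$ is that of Erdős and Rényi (1970); see Hanson and Russo (1983) for general lag sums. Without noise, Epperlein and Wirth (2026) find the stability region for linear moving-average iterations of fixed width. Lepsveridze and Mossel (2026) find a sharp convergence threshold for pure averaging with varying weights. The search for a sharp constant over all variable delays resembles the 3/2 theorem for delay equations (see Yorke (1970)). None of these results is used below.

## 2. General functionals.

Our first theorem is an easy adaptation of Theorem 2.1 of Hanson and Russo (1986), using the $\limsup$ argument of their Section 3. It gives the baseline for what follows. Throughout the paper $e_k=y_k-\theta(x_k)$ and $\xi_k=-e_k/R$.

**THEOREM 2.1.** Assume (1.1)–(1.3) and $\theta(0)=0$. Suppose that

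(2.1) for some $\delta>0$, $0<\theta(x)/x\le2R-\delta$ for all $x\neq0$, and $\inf_{|x|\ge t}|\theta(x)|>0$ for all $t>0$; and

(2.2) $\phi(\{e_k:k_n<k\le n\})\to0$ a.s.

Then $x_n\to0$ a.s.

*Proof.* Fix $t>0$. By (2.1) there is an $\eta>0$ such that $|x-\theta(x)/R|\le\max\{|x|,2t\}-\eta$ for all $x$. By (1.1) and (2.2), a.s. for all large $n$,
$$|x_{n+1}|\le\max\{2t,\max_{k_n<k\le n}|x_k|\}-\eta/2 .$$
Thus $x_n$ is bounded. Since $k_n\to\infty$, the number $L=\limsup|x_n|$ satisfies $L\le\max\{2t,L\}-\eta/2$. Hence $L\le2t$. ∎

**Example 2.1.** Let $\phi$ be the smallest median, let $F_x=N(bx,\sigma^2)$ with $b>2R$, and take $n_0=1$ and $k_n=\lfloor n/2\rfloor$. Then (2.2) holds, but $|x_n|\to\infty$ with positive probability.

To see this, note that $z_k=-\lambda x_k+\xi_k$, and that $x_{n+1}$ is one of the $z_k$ with $(n+1)/2\le k\le n$. Choose $p>0$ so that $\eta=\lambda2^{-p}-1>0$. With positive probability $|z_1|\ge1$ and $|\xi_n|\le\eta n^p$ for all $n\ge2$. On this event, induction gives $|z_n|\ge n^p$ and $|x_{n+1}|\ge((n+1)/2)^p$.

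Thus for general $\phi$ the bound $2R$ cannot be raised, even for straight lines.

## 3. Convergence for the mean.

From now on $\phi$ is the mean. We assume that, for some $\sigma>0$ and all real $x$ and $u$,
$$\int e^{u(t-\theta(x))}\,dF_x(t)\le e^{\sigma^2u^2/2}. \tag{3.1}$$

**THEOREM 3.1.** Assume (3.1), $\theta(0)=0$, and (1.5) with $2R<b<b^*(a)$. For every schedule such that $m_n/L_n\to\infty$ a.s.,
$$x_{n+1}=O\big((L_n/m_n)^{1-\beta}\big)\quad\text{a.s.}$$
In particular $x_n\to0$ a.s.

We need two lemmas. Put $f(r)=g(r)/r^\beta$ and $\kappa=1-a/R$.

**LEMMA 3.1.** Let $b>2R$. The minimum in (1.7) is attained at a point $r_0$, and $0<\beta<1$. The function $rg'(r)/g(r)$ is strictly decreasing on $(0,\infty)$. The function $f$ strictly increases on $(0,r_0]$ and strictly decreases on $[r_0,\infty)$, with $f(r_0)=1$ and $r_0^{1-\beta}g'(r_0)=\beta$. For $0<a<R$, $\beta-\kappa$ has the sign of $b^*(a)-b$.

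*Proof.* The ratio in (1.7) is positive, tends to $\infty$ as $r\uparrow1$, and tends to $1$ from below as $r\downarrow0$ because $g'(0)=\lambda>1$. This gives the first assertion. Next,
$$\frac{rg'(r)}{g(r)}=\frac{\lambda r}{(1+r)^{\lambda+1}-(1+r)},$$
and the denominator is strictly convex and vanishes at $0$. This gives the second. On $(0,1)$ we have $f\le1=f(r_0)$, so $f'(r_0)=0$. The assertions about $f$ now follow from $rf'/f=rg'/g-\beta$.

Finally, for each $r\in(0,1)$ both
$$\frac{\log g(r)}{\log r}-\kappa\qquad\text{and}\qquad\frac{-\log(1-r^\kappa)}{\log(1+r)}-\lambda$$
have the sign of $r^\kappa-g(r)$. Both attain their minima, the second because it tends to $\infty$ at each end. ∎

For the rest of this section the hypotheses of Theorem 3.1 hold. Decreasing $a$ if necessary, we assume $0<\kappa<\beta$. Put $\kappa'=(\kappa+\beta)/2$. By Lemma 3.1 we can choose $q\in(r_0,1)$, then $M\ge1$, and then $\delta\in(0,1)$ so that
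$$r_0^{1-\beta}g'(q+1/M)\ge\kappa',\qquad(1+\delta)^2f(q)\le1,\qquad(1+\delta)^3\kappa\le\kappa'. \tag{3.2}$$

**LEMMA 3.2.** Let $h:(0,\infty)\to[1,(1+\delta)^2]$ be nonincreasing, let $\mu_0\ge\dots\ge\mu_{\ell-1}\ge M$, and let $v_0=0$. Suppose that for each $\tau=0,\dots,\ell-1$ either
$$v_{\tau+1}\le(1-c)v_\tau+c\,h(\mu_\tau)\mu_\tau^\beta\quad\text{for some }0\le c\le\frac{\lambda}{\mu_\tau+\tau+\lambda}, \tag{3.3a}$$
or
$$v_{\tau+1}\le\max\{v_\tau,0\}+\kappa'(\mu_\tau+\tau)^{\beta-1}. \tag{3.3b}$$
Then $v_\ell\le h(\ell/q)\ell^\beta$.

*Proof.* Put $Y_\nu(\tau)=h(\nu)\nu^\beta g(\tau/\nu)$, which equals $h(\nu)\tau^\beta f(\tau/\nu)$ for $\tau>0$. We first show that any $\nu\ge\mu$ can be replaced, without decreasing $Y_\nu(\tau)$, by one satisfying
$$\max\{\mu,\tau/q\}\le\nu\le\max\{\mu,\tau/r_0\}. \tag{3.4}$$
This is trivial for $\tau=0$. If $\nu$ is above the range, use its upper end, since $h(\nu)$ and $f(\tau/\nu)$ are nonincreasing for $\nu\ge\tau/r_0$. If $\mu\le\nu<\tau/q$, use $\tau/r_0$, since
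$$Y_\nu(\tau)\le(1+\delta)^2f(q)\tau^\beta\le\tau^\beta\le Y_{\tau/r_0}(\tau).$$

Put $\mu_\ell=\mu_{\ell-1}$. We show by induction that $v_\tau\le Y_\nu(\tau)$ for some $\nu\ge\mu_\tau$. This holds for $\tau=0$. Assume it for some $\tau<\ell$ and write $\mu=\mu_\tau$.

Suppose (3.3a) holds. Replace $\nu$ by $\mu$ if $Y_\nu(\tau)\le Y_\mu(\tau)$, so that in any case $Y_\nu(\tau)\ge Y_\mu(\tau)$. Bernoulli's inequality gives $c\le1-(1+1/(\mu+\tau))^{-\lambda}$. Hence
$$v_{\tau+1}\le Y_\nu(\tau)+c\,[h(\mu)\mu^\beta-Y_\mu(\tau)]\le Y_\nu(\tau)+Y_\mu(\tau+1)-Y_\mu(\tau).$$
If $\nu=\mu$ we are done. Otherwise $\tau\ge1$. Since $rg'/g$ decreases and $\nu\ge\mu$,
$$Y_\mu(\tau+1)/Y_\mu(\tau)\le Y_\nu(\tau+1)/Y_\nu(\tau).$$
So the increment of $Y_\mu$ is at most that of $Y_\nu$, and $v_{\tau+1}\le Y_\nu(\tau+1)$.

Suppose (3.3b) holds. Take $\nu$ as in (3.4). Then $\nu\le(\mu+\tau)/r_0$ and $(\tau+1)/\nu\le q+1/M$. By concavity of $g$ and (3.2),
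$$Y_\nu(\tau+1)-Y_\nu(\tau)\ge\nu^{\beta-1}g'(q+1/M)\ge\kappa'(\mu+\tau)^{\beta-1}.$$
Again $v_{\tau+1}\le Y_\nu(\tau+1)$.

In both cases $\nu\ge\mu_\tau\ge\mu_{\tau+1}$, which completes the induction. At $\tau=\ell$ we may take $\nu\ge\ell/q$ by (3.4). The lemma follows because $f\le1$. ∎

*Proof of Theorem 3.1.* Let $S_n=\sum_{k\le n}z_k$, $W_n=\sum_{k\le n}\xi_k$ and $K_t=\max\{1,\log t\}$. For integers $0\le s<t$ put
$$\omega(s,t)=\max_{s\le i,j\le t}|W_i-W_j|,\qquad\gamma(s,t)=(t-s+K_t)^\beta .$$
Define recursively
$$Z(s,t)=\frac{\omega(s,t)}{\gamma(s,t)}+\max\{Z(k,s):0\le k\le s-(t-s)/q\}, \tag{3.5}$$
an empty maximum being $0$. Let $Z_N=\max_{s<t\le N}Z(s,t)$. It suffices to prove that, almost surely,
$$x_{n+1}=O\big((1+Z_n)m_n^{\beta-1}\big) \tag{3.6}$$
and
$$Z_N=O(L_N^{1-\beta}). \tag{3.7}$$

*Proof of (3.6).* We argue along a fixed sample path. Put $A=2/\delta$, and choose $A'\ge A/\delta$ with $\lambda((A+2)/A')^\beta\le\kappa$. Choose $n_1\ge n_0$ so that
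$$K_{n_1}\ge\max\{M,\lambda/(1-q)\}\quad\text{and}\quad m_n\ge A'K_n\ \text{ for all } n\ge n_1 .$$

Call $(s,t)$ *live* if $k_{t-1}\le s<t$, where $k_0=0$. Since $k_n\to\infty$, only finitely many live pairs have $s<n_1$. Let $H_0\ge1$ bound $|S_t-S_s|$ for these pairs. Fix $N$ and put $H=H_0+Z_N/\delta$. We claim that every live pair with $t\le N$ satisfies
$$|S_t-S_s|\le[H+Z(s,t)]\,\gamma(s,t). \tag{3.8}$$
The factor in brackets is at most $(1+\delta)H$. The pair $(k_n,n)$ is live, so (3.8) with $N=n$ gives (3.6).

We use induction on $t$, and may assume $s\ge n_1$. Write $\ell=t-s$ and $K=K_s$. By (1.5), $z_k=\rho_kx_k+\xi_k$ with $-\lambda\le\rho_k\le\kappa$. For $n=s+\tau$ with $0\le\tau<\ell$, put $c_n=\rho_{n+1}^-/m_n\in[0,1]$. Then (1.4) gives
$$S_{n+1}-S_s=(1-c_n)(S_n-S_s)+c_n(S_{k_n}-S_s)+\rho_{n+1}^+x_{n+1}+\xi_{n+1}.$$
Hence $S_{s+\tau}-S_s=V_\tau+\zeta_\tau$, where $V_0=\zeta_0=0$ and
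$$V_{\tau+1}=(1-c_n)V_\tau+c_n(S_{k_n}-S_s)+\rho^+_{n+1}x_{n+1},\qquad \zeta_{\tau+1}=(1-c_n)\zeta_\tau+\xi_{n+1}.$$
Now $\zeta_\ell$ is a sum of $\xi_{s+1},\dots,\xi_t$ with nondecreasing weights in $[0,1]$. Summation by parts gives $|\zeta_\ell|\le\omega(s,t)$.

Let $Z'$ be the maximum in (3.5), and let $H'=H+Z'$. Put $d_n=s-k_n$, so that $m_n=d_n+\tau$. The $d_n$ are nonincreasing, and they are nonnegative because $(s,t)$ is live. We apply Lemma 3.2, for each choice of sign, with
$$v_\tau=\pm V_\tau/H',\qquad\mu_\tau=\max\{d_n-\lambda,AK\},$$
$$h(\nu)=\min\Big\{1+\delta,\Big(1+\frac{K+\lambda}{\nu}\Big)^\beta\Big\}\big(1+\delta I_{(0,\ell/q)}(\nu)\big).$$
The induction hypothesis applies to $(k_n,n)$, and to $(k_n,s)$ when $d_n>0$, since these pairs are live and end before $t$. There are three cases.

i) $\rho_{n+1}<0$ and $d_n-\lambda\ge AK$. Then $c_n\le\lambda/(\mu_\tau+\tau+\lambda)$ and
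$$|S_{k_n}-S_s|\le[H+Z(k_n,s)]\Big(1+\frac{K+\lambda}{\mu_\tau}\Big)^\beta\mu_\tau^\beta .$$
The middle factor is at most $1+2/A=1+\delta$. The first is at most $(1+\delta)H'$, and it is at most $H'$ if $\mu_\tau\ge\ell/q$. Thus (3.3a) holds.

ii) $\rho_{n+1}<0$ and $d_n-\lambda<AK$. Then
$$c_n|S_{k_n}-S_s|\le\lambda m_n^{-1}(1+\delta)H((A+2)K)^\beta\le\kappa(1+\delta)Hm_n^{\beta-1}.$$

iii) $\rho_{n+1}\ge0$. Then $c_n=0$ and
$$\rho_{n+1}|x_{n+1}|\le\kappa(1+\delta)H(m_n+K_n)^\beta/m_n\le\kappa(1+\delta)^2Hm_n^{\beta-1}.$$

Since $\mu_\tau+\tau\le m_n+AK\le(1+\delta)m_n$, the last inequality of (3.2) gives (3.3b) in cases ii) and iii). Lemma 3.2 now yields
$$|V_\ell|\le H'h(\ell/q)\ell^\beta\le H'(\ell+q(K+\lambda))^\beta\le H'\gamma(s,t).$$
Adding the bound on $\zeta_\ell$ and using (3.5), we obtain (3.8).

*Proof of (3.7).* The estimates here are standard ones for increments of partial sums. We write $C$ for finite constants, possibly random. Let $\mathcal F_s$ denote the history through stage $s$. By (3.1) and the exponential maximal inequality,
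$$P\{\omega(s,t)>2\sigma R^{-1}u\sqrt{t-s}\mid\mathcal F_s\}\le2e^{-u^2/2}\qquad(u>0). \tag{3.9}$$
Unwinding (3.5) shows that $Z(s,t)=\sum_i\omega(t_{i+1},t_i)/\gamma(t_{i+1},t_i)$ for some finite sequence $t=t_0>t_1>\cdots$ of nonnegative integers. The lengths $\ell_i=t_i-t_{i+1}$ satisfy $\ell_{i+1}\ge\ell_i/q$.

Suppose $\beta>\frac12$. Take $u^2=8K_t$ in (3.9). By the Borel–Cantelli lemma, a.s. $\omega(s,t)\le C\sqrt{(t-s)K_t}$ for all $s<t$. The numbers $u_i=\ell_i/K_{t_i}$ satisfy $u_{i+1}\ge u_i/q$. So for $t\le N$,
$$Z(s,t)\le CK_N^{1-\beta}\sum_iu_i^{1/2}(1+u_i)^{-\beta}\le CK_N^{1-\beta}.$$

Suppose $\beta=\frac12$. For $j\ge0$ with $2^j\le t$ put
$$X_j(t)=2^{-j/2}\,\omega\big((t+1-2^{j+1})^+,\ t+1-2^j\big).$$
These intervals do not overlap. By (3.9) and successive conditioning, $E\exp\sum_jX_j(t)\le C_1^{1+\log_2t}$ for a nonrandom $C_1$. Markov's inequality and the Borel–Cantelli lemma give $\sum_jX_j(t)\le CK_t$ for all $t$, a.s. Since $t-t_{i+1}\le\ell_i/(1-q)$, the interval $[t_{i+1},t]$ is covered by those with $2^j\le\ell_i/(1-q)$. Therefore
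$$Z(s,t)\le\sum_jX_j(t)\sum_{i:\ \ell_i\ge(1-q)2^j}(2^j/\ell_i)^{1/2}\le CK_t .$$

Suppose $\beta<\frac12$. Since $Z_N$ is nondecreasing, we may take $N=2^J$. Apply (3.9) with $u^2=4(J-j+\log J)$ to the intervals $[i2^j,(i+2)2^j]$, for $0\le j\le J$ and $0\le i<2^{J-j}$. The probabilities are summable over $i$, $j$ and $J$. So a.s., for large $J$ and all $s<t\le N$, with $\ell=t-s$,
$$\frac{\omega(s,t)}{\ell^\beta}\le C\ell^{1/2-\beta}\sqrt{\log(N/\ell)+\log\log N}\le C\Big(\frac\ell N\Big)^{(1-2\beta)/4}N^{1/2-\beta}\sqrt{\log\log N}.$$
Summing over the geometrically increasing $\ell_i\le N$ gives (3.7). ∎

## 4. Lower bounds for the mean.

**THEOREM 4.1.** Let $F_x=N(bx,\sigma^2)$ with $b>2R$ and $\sigma>0$, and fix the initial levels. Let $w_n\uparrow\infty$ with $w_n=O(L_n)$. There is a nonrandom schedule, with $m_n\ge w_n$ for all large $n$, for which (1.4) satisfies $\limsup|x_n|>0$ a.s. If $w_n=o(L_n)$, then for this schedule $\limsup|x_n|=\infty$ a.s.

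**THEOREM 4.2.** Let $0<a<R$, $b>b^*(a)$, $\sigma>0$ and $\varepsilon>0$. There are an infinitely differentiable $\theta$ satisfying (1.5), initial levels, and a nonrandom schedule with $\inf m_n/n>0$, such that (1.4) with $F_x=N(\theta(x),\sigma^2)$ satisfies
$$P\{|x_n|\to\infty\}\ge1-\varepsilon .$$

**COROLLARY TO THEOREM 4.2.** Theorem 2.1 becomes false, even for the mean with i.i.d. normal errors, if $2R-\delta$ is replaced by any number greater than $2R$.

**Example 4.1.** Let $F_x=N(bx,1)$. If $b=3.9R$, every schedule with $m_n/\log n\to\infty$ gives convergence. If $b=5R$, then $\beta\approx0.317$ and $L_n$ is roughly $n^{0.27}$. Every schedule with $m_n\ge n^{0.3}$ then gives convergence, but some schedule with $m_n\ge n^{1/4}$ for large $n$ makes $x_n$ a.s. unbounded. Without discarding, the process converges for every $b>0$.

In the proofs $c$ denotes positive constants. We use the inequalities
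$$e^{-2u/m}\le1-u/m\le(1+1/m)^{-u}\qquad(m\ge2u>0). \tag{4.1}$$

*Proof of Theorem 4.1.* We divide time into blocks by integers $0=t_0<t_1<\cdots$, with $t_1\ge n_0$ and lengths $\ell_j=t_j-t_{j-1}\ge2\lambda$. We retain the current block and the one before it. That is, $k_n=0$ for $n<t_1$, and $k_n=t_{j-1}$ for $t_j\le n<t_{j+1}$. For $n$ in the latter range,
$$S_{n+1}-S_{t_{j-1}}=(1-\lambda/m_n)(S_n-S_{t_{j-1}})+\xi_{n+1}.$$
So the block sums $D_j=S_{t_j}-S_{t_{j-1}}$ satisfy $x_{t_j+1}=D_j/\ell_j$ and
$$D_{j+1}=-G_jD_j+\eta_{j+1},\qquad G_j=1-\prod_{i=0}^{\ell_{j+1}-1}\Big(1-\frac{\lambda}{\ell_j+i}\Big)\ge g(\ell_{j+1}/\ell_j), \tag{4.2}$$
where
$$\eta_{j+1}=\sum_{i=1}^{\ell_{j+1}}\xi_{t_j+i}\prod_{u=i}^{\ell_{j+1}-1}\Big(1-\frac\lambda{\ell_j+u}\Big).$$
The $\eta_j$ are independent and normal. By (4.1), the products with $i\ge\ell_{j+1}/2$ are at least $e^{-2\lambda}$. Hence $\operatorname{Var}\eta_{j+1}\ge c\,\ell_{j+1}$.

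For an integer $w\ge\max\{2\lambda,2/(1-r_0)\}$, put $d_0=w$ and $d_{i+1}=\lfloor d_i/r_0\rfloor$. Then $d_i\ge w$ and $d_i/d_{i+1}\ge r_0$. Also $d_i\ge r_0^{-i}(w-r_0/(1-r_0))$, so that
$$\tfrac12wr_0^{-i}\le d_i\le wr_0^{-i}.$$
A *cascade* is a run of blocks with lengths $d_p,d_{p-1},\dots,d_0$, in that order. Between its blocks $G_j\ge g(r_0)=r_0^\beta$. Suppose a cascade ends at time $T$. Given the history at its start, $x_{T+1}$ is normal, and by (4.2) its variance $V$ satisfies
$$V\ge\frac{c}{w^2}\sum_{i=0}^pd_ir_0^{2\beta i}\ge\frac cw\sum_{i=0}^pr_0^{(2\beta-1)i}. \tag{4.3}$$
Whatever its mean, the conditional probability that $|x_{T+1}|>\varepsilon$ is at least $c\exp(-\varepsilon^2/V)$.

Fix an integer $Q\ge9/(1-r_0)$ and a large $J_0$. After a first block of length $2^{J_0}$ we use rounds $J=J_0,J_0+1,\dots$. In round $J$ put $N=2^J$, $w=\lceil w_{QN}\rceil$ and $\Gamma_J=L_N/w$. The round is formed as follows.

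(4.4a) If $\beta\ge\frac12$, use $\lceil\sqrt N\rceil$ cascades, with the largest $p$ such that $wr_0^{-p}\le\sqrt N$.

(4.4b) If $\beta<\frac12$, use one cascade, with the largest $p$ such that $wr_0^{-p}\le N$.

Round $J$ has length at most $2N/(1-r_0)$, so round $J+1$ is over by time $QN$. Since $m_n\ge\ell_j$ for $t_j\le n<t_{j+1}$, it follows that $m_n\ge w_n$ for all large $n$. The $\Gamma_J$ are bounded away from $0$, and they tend to $\infty$ if $w_n=o(L_n)$.

In case (4.4a), (4.3) gives $V\ge c\Gamma_J/\log N$. For $\beta>\frac12$ use the term $i=0$, and for $\beta=\frac12$ use $p\ge c\log N$. If $\varepsilon^2/\Gamma_J$ is below a suitable constant, each cascade of the round has conditional probability at least $cN^{-1/2}$ of giving $|x_{T+1}|>\varepsilon$.

In case (4.4b), the term $i=p$ gives
$$V\ge cw^{-1}(N/w)^{1-2\beta}=c\,\Gamma_J^{2-2\beta}/\log\log N.$$
If $\varepsilon^2/\Gamma_J^{2-2\beta}$ is below a suitable constant, the conditional probability is at least $c/J$.

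In either case the sum of the conditional probabilities over all cascades is infinite. This holds for some $\varepsilon>0$, and for every $\varepsilon$ if $\Gamma_J\to\infty$. By Lévy's conditional Borel–Cantelli lemma, $|x_n|>\varepsilon$ infinitely often a.s. ∎

*Proof of Theorem 4.2.* We first construct a divergent path without noise, letting the slope depend on time. We then fit a single $\theta$ to this path.

Since $b>b^*(a)$, there is an $r\in(0,1)$ with $g(r)>r^\kappa$, where $\kappa=1-a/R$. Choose $\delta>0$ so that $\lambda_1=\lambda-2\delta$ and $\kappa_1=\kappa-2\delta$ are positive and
$$Q=[1-(1+r)^{-\lambda_1}]\,r^{-\kappa_1}>1 .$$
Choose $\eta>0$ with $(1+2\eta)^4\le Q$, and let $n_0\ge\max\{2\lambda,1/(r\eta)\}$. Put
$$\ell_1=n_0,\qquad\ell_{j+1}=\lceil(1+\eta)\ell_j\rceil,\qquad t_j=\ell_1+\dots+\ell_j,\qquad p_j=\lceil r\ell_j\rceil ,$$
and $t_0=0$. Then $\ell_{j+1}\le(1+2\eta)\ell_j$ and $p_j\le\min\{\ell_j,r\ell_{j+1}\}$. Let $k_n=0$ for $n<t_1$. For $j\ge1$ we prescribe the schedule, and a range for numbers $\rho_{n+1}$, as follows.

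(4.5a) For $t_j\le n<t_j+p_j$: $\ k_n=t_{j-1}$ and $\rho_{n+1}\in[-\lambda+\delta,-\lambda_1]$.

(4.5b) For $t_j+p_j\le n<t_{j+1}$: $\ k_n=t_j$ and $\rho_{n+1}\in[\kappa_1,\kappa-\delta]$.

In both cases $m_n\ge r\ell_j\ge cn$, with $c$ independent of $n_0$. We can therefore fix $n_0$ so large that the event
$$E=\{|W_n-W_{k_n}|\le m_n\text{ for all }n\ge n_0\}$$
has probability at least $1-\varepsilon$.

Let $X$ be large. Put $\bar x_k=X$ and $\rho_k=\kappa-\delta$ for $k\le n_0$. Put $\bar z_k=\rho_k\bar x_k$ for all $k$, and define $\bar x_{n+1}$ from the $\bar z_k$ by (1.4). Let $D_j$ be the sum of the $\bar z_k$ over $t_{j-1}<k\le t_j$.

Including $\bar z_{n+1}$ multiplies the retained sum by $1+\rho_{n+1}/m_n$. By (4.1), the retained sum is at least $e^{-2\lambda}|D_j|$ in absolute value during (4.5a). By (4.1) again, the $p_j$ terms added there have a sum of absolute value at least $[1-(1+r)^{-\lambda_1}]|D_j|$. During (4.5b) each factor is at least $(1+1/m_n)^{\kappa_1}$, and the product of these is $(\ell_{j+1}/p_j)^{\kappa_1}\ge r^{-\kappa_1}$.

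Thus $|D_{j+1}|\ge Q|D_j|$, and so $|D_j|\ge(\ell_j/n_0)^4|D_1|$. For $t_j\le n<t_{j+1}$ the retained sum is at least $c|D_j|$ in absolute value. Consequently
$$|\bar x_n|\ge c_1Xn^3\qquad\text{for all }n, \tag{4.6}$$
where $c_1>0$ depends neither on $X$ nor on the choices in (4.5a) and (4.5b).

For large $X$ we can make these choices so that the points $\bar x_n$, $n\ge n_0$, are at least $3$ apart. First, $\bar x_{n_0+1}=(\kappa-\delta)X$ is far from $X$. Let $n>n_0$ and suppose $\bar x_1,\dots,\bar x_n$ are determined. As $\rho_n$ varies, $\bar x_{n+1}$ covers an interval of length $\delta|\bar x_n|/m_n\ge\delta c_1Xn^2>6n$. Some point of this interval is at distance at least $3$ from each of $\bar x_1,\dots,\bar x_n$.

Let $\psi$ be a smooth function with $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and to $0$ off $(-\frac32,\frac32)$. Define
$$\theta(x)=R\Big[x-\sum_{n\ge n_0}\bar z_n\psi(x-\bar x_n)\Big].$$
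The sum is locally finite and has at most one nonzero term at any $x$. So $1-\theta(x)/(Rx)$ is either $0$ or $\rho_n\psi(x-\bar x_n)\bar x_n/x$ with $|x-\bar x_n|<\frac32$. For large $X$ this lies in $[-\lambda,\kappa]$ by (4.6). Hence (1.5) holds.

Start the process at $x_1=\dots=x_{n_0}=X$. Whenever $|x_k-\bar x_k|\le1$ we have $z_k=\bar z_k+\xi_k$. On $E$, induction gives
$$|x_{n+1}-\bar x_{n+1}|=|W_n-W_{k_n}|/m_n\le1\qquad(n\ge n_0).$$
By (4.6), $|x_n|\to\infty$ on $E$. ∎

*Proof of Corollary to Theorem 4.2.* Given $b>2R$, choose $a>0$ so small that $b^*(a)<b$. The example of Theorem 4.2 satisfies (2.1) with $b$ in place of $2R-\delta$. It satisfies (2.2) because $m_n\ge cn$. ∎

## 5. Remarks.

Theorems 3.1 and 4.2 leave open the boundary case $b=b^*(a)$. The function $\theta$ of Theorem 4.2 oscillates strongly. This is allowed by (1.5), as it is by the hypotheses of Hanson and Russo's Theorem 2.1. We do not know whether $b^*(a)$ can be raised for monotone $\theta$. Theorem 4.1 shows that $L_n$ cannot be lowered by any such restriction which admits the line $\theta(x)=bx$.

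The thresholds concern the worst schedule. The schedules in Section 4 discard many observations at once, and a particular smooth schedule may tolerate larger slopes or fewer retained observations.

The proof of Theorem 3.1 uses the fact that discarded observations never return. This makes the pairs in the induction live and the $\mu_\tau$ nonincreasing. Hanson and Russo also suggest arbitrary weights which are nondecreasing in $k$. Our lower bounds apply to that larger class, but we do not know its exact thresholds.
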